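\documentclass[conference,a4paper]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\Lu}{L_{\rm u}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}

\title{The Optimal Shuffle Load of the Heterogeneous Hypercuboid Design for Coded Distributed Computing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Coded distributed computing (CDC) lowers the Shuffle traffic of MapReduce by mapping each file at $r$ nodes. For heterogeneous networks, Woolsey, Chen and Ji arrange the nodes in $r$ groups that each store the library once, and give more reduce functions to nodes with more storage. Their hypercuboid design has communication load $\Lu/(r-1)$, where $\Lu$ is the uncoded load, while the standard converse gives $\Lu/r$. We close this gap. For independent uniform intermediate values that may be split into packets, the optimal load of the design is $(1-2^{1-r})\Lu/(r-1)$, for every $r\geq2$ and all group sizes. The converse covers nonlinear and multi-round schemes, and every file assignment in which each group stores each file exactly once. We extend the exact result to all function assignments that are uniform within each group. Finally, we let each group store every file a fixed number of times. For the same class of function assignments we then find the optimal load with two groups, and for the assignment of Woolsey \textit{et al.} we give upper and lower bounds with any number of groups.
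\end{abstract}

\section{Introduction}

In a MapReduce system \cite{dean}, $K$ nodes evaluate $Q$ functions of $N$ files. Each node maps the files it stores to intermediate values (IVs), the nodes exchange IVs in a Shuffle phase, and each node then reduces the functions assigned to it. Li \textit{et al.} \cite{li} showed that when every file is mapped at $r$ nodes, coded multicasts can divide the Shuffle traffic by $r$. Their coded distributed computing (CDC) scheme is optimal when all nodes reduce equally many functions, and it gives all nodes the same amount of storage.

Unequal storage was studied in \cite{kiamari}, which solved the case of three nodes. Woolsey, Chen and Ji \cite{wcj} obtained a design for large networks by letting the number of reduce functions vary as well. They split the nodes into $r$ groups, index the files by the points of an $r$-dimensional hypercuboid, and give a node that stores a fraction $1/m$ of the files a number of functions proportional to $1/(m-1)$. Their load is $L_{\rm c}=\Lu/(r-1)$, where $\Lu$ is the uncoded load. They proved $L_{\rm c}\leq\frac{2r}{r-1}L^*\leq4L^*$, where $L^*$ is the optimal load for these file and function assignments. The counting bound of \cite{li}, in its form for arbitrary function assignments \cite{yu,umbrella}, narrows the range to
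\begin{equation}\label{eq:known}
\frac{\Lu}{r}\leq L^*\leq\frac{\Lu}{r-1}.
\end{equation}

To our knowledge, neither side of (\ref{eq:known}) has been improved for $r\geq3$. The journal version \cite{wcj2} keeps the load $L_{\rm c}$. It observes that pairing IVs halves the load in an example with $r=2$, and notes that this method does not give a multiplicative gain for $r>2$. Xu and Tao \cite{xu} allow arbitrary storage sizes and come within a constant factor of the load of an equivalent homogeneous system. Wang and Wu \cite{wangwu} treat arbitrary fixed assignments and give conditions under which their schemes meet the counting bound. Recently, Li, Cheng and Wu \cite{lcw} used Cartesian product placements \cite{cartesian} for clusters that store several copies of the library, with constant-factor guarantees among one-shot schemes.

\textit{Contributions}: We work with independent uniform IVs that may be split into packets. Our main result is that the design of \cite{wcj} has optimal load
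\begin{equation}\label{eq:main}
L^*=\frac{1-2^{1-r}}{r-1}\,\Lu
\end{equation}
for every $r\geq2$ and all group sizes. Thus the upper bound in (\ref{eq:known}) is never tight, and the lower bound is tight only for $r=2$. More generally, Theorem~\ref{thm:exact} gives $L^*$ for every function assignment that is uniform within each group. It also shows that, for these function assignments, the hypercuboid is a best file assignment among those in which each group stores each file once. We then let each group store every file a fixed number of times. For $r\geq3$, merging groups of identical nodes in this way gives a load below (\ref{eq:main}) with the same storage and function assignment (Theorem~\ref{thm:balanced}). For two such groups, with functions again uniform within each, we find the optimal load (Theorem~\ref{thm:two}).

We use several known ideas. Each sender acts as a server for the files it holds, as in device-to-device caching \cite{jcm,yapar}. We omit a transmission that is the sum of others, as is done for repeated demands in \cite{yma}. Here all demands are distinct, so the dependence has to be created by the code. The converse starts from the chain-rule proof of Shearer's lemma \cite{shearer}, and the scheme for two groups uses communication for omniscience \cite{cn,cw}.

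\paragraph*{Notation Convention}
We write $[n]=\{1,\ldots,n\}$, with $[0]=\emptyset$, and $\oplus$ for bitwise XOR.

\section{Network Model and Problem Formulation}
\label{sec:model}

Node $k$ stores the files with indices in $\mathcal{M}_k\subseteq[N]$ and reduces the functions with indices in $\mathcal{W}_k\subseteq[Q]$. Each function belongs to exactly one $\mathcal{W}_k$. Function $q$ and file $n$ determine a $T$-bit IV $v_{q,n}$. As in the converses of \cite{li,wcj}, the $QN$ IVs are independent and uniform. Node $k$ computes and requests, respectively,
\begin{align*}
\cR_k&=\{v_{q,n}:q\in[Q],\ n\in\mathcal{M}_k\},\\
\cD_k&=\{v_{q,n}:q\in\mathcal{W}_k,\ n\notin\mathcal{M}_k\}.
\end{align*}

A Shuffle phase is a finite sequence of broadcasts $Z=(Z_1,Z_2,\ldots)$ whose lengths and senders $k_1,k_2,\ldots$ are fixed in advance. The message $Z_\nu$ is any function of $\cR_{k_\nu}$ and the earlier messages $Z_{<\nu}$. Every node $k$ must recover $\cD_k$ from $(Z,\cR_k)$. This includes the one-round model of \cite{wcj}, and all our schemes use one round. The communication load $L$ is the number of transmitted bits divided by $QNT$. For given file and function assignments, $L^*$ is the infimum of $L$ over all $T$ and all Shuffle phases.

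The nodes are partitioned into groups $\cK_1,\ldots,\cK_G$ of sizes $K_1,\ldots,K_G$. Group $j$ has an integer replication number $t_j$ with $1\leq t_j<K_j$. A file assignment is \emph{regular} if, for every $j$, each file is stored at exactly $t_j$ nodes of $\cK_j$. Its computation load is $r=\sum_jt_j$, and we assume $r\geq2$. The requests and the \emph{demand} of group $j$ are
\[
\cA_j=\bigcup_{k\in\cK_j}\cD_k,\qquad d_j=\frac{|\cA_j|}{QN}.
\]
The sets $\cA_j$ are disjoint, and the uncoded load is $\Lu=\sum_jd_j$.

A function assignment is \emph{group-uniform} if all nodes of $\cK_j$ reduce the same number $Q_j\geq0$ of functions. Every regular file assignment then has $d_j=(K_j-t_j)Q_j/Q$. The assignment is \emph{balanced} if, in addition, $Q_j$ is proportional to $t_j/(K_j-t_j)$. In that case
\begin{equation}\label{eq:balanced}
d_j=\frac{t_j}{r}\Lu,\qquad \Lu=\frac{r}{\sum_{j}t_jK_j/(K_j-t_j)}.
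\end{equation}

The network of \cite{wcj} has $P$ classes, where class $p$ consists of $r_pm_p$ nodes that each store a fraction $1/m_p$ of the files. There, class $p$ is cut into $r_p$ groups of size $m_p$, so $G=r$ and all $t_j=1$. One may instead keep each class as a single group, so that $G=P$ and $t_p=r_p$. With either grouping, the function assignment of \cite{wcj} is the balanced one, and $\Lu$ is the same.

\section{An Example}

Consider the example of \cite{wcj} with $K=7$, $r=3$, $N=12$ and $Q=11$, shown in Table~\ref{tab:ex}. The scheme of \cite{wcj} sends $36T$ bits, for a load of $3/11$.

\begin{table}[t]
\centering
\caption{Assignments in the example}
\label{tab:ex}
\begin{tabular}{|c|c|l|l|}
\hline
Group & Node & Files & Functions\\ \hline
$\cK_1$ & 1 & 1, 2, 3, 4, 5, 6 & 1, 2\\
 & 2 & 7, 8, 9, 10, 11, 12 & 3, 4\\ \hline
$\cK_2$ & 3 & 1, 3, 5, 7, 9, 11 & 5, 6\\
 & 4 & 2, 4, 6, 8, 10, 12 & 7, 8\\ \hline
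$\cK_3$ & 5 & 1, 2, 7, 8 & 9\\
 & 6 & 3, 4, 9, 10 & 10\\
 & 7 & 5, 6, 11, 12 & 11\\ \hline
\end{tabular}
\end{table}

The files of node $5$ form a square, and each of the nodes $1,\ldots,4$ stores one side of it. In \cite{wcj}, node $5$ delivers eight IVs to these nodes with four transmissions. We first add the two IVs that lie on each side:
\begin{align*}
z_1&=v_{6,2}\oplus v_{8,1},& z_2&=v_{6,8}\oplus v_{8,7},\\
z_3&=v_{2,7}\oplus v_{4,1},& z_4&=v_{2,8}\oplus v_{4,2}.
\end{align*}
Node $k\in[4]$ can compute $z_k$. The three transmissions
\[
z_1\oplus z_3,\qquad z_1\oplus z_4,\qquad z_2\oplus z_3
\]
therefore reveal all four sums to all four nodes. Node $1$ cancels $v_{4,1}$ and $v_{4,2}$ from $z_3$ and $z_4$ and obtains $v_{2,7}$ and $v_{2,8}$. The other three nodes decode in the same way. Nodes $6$ and $7$ use the same code on their squares, which completes functions $2,4,6,8$.

Each of the nodes $1,\ldots,4$ stores a $2\times3$ grid of files, which contains three squares. It applies the code to each square, using halves of IVs. Nodes $1$ and $2$ deliver both halves of the requested IVs of functions $5$ and $7$, since each such request fits two squares. They also deliver the first halves for functions $9,10,11$. Nodes $3$ and $4$ deliver both halves for functions $1$ and $3$, and the second halves for functions $9,10,11$.

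The total is $3\cdot3T+4\cdot9T/2=27T$ bits, so the load is $9/44$. Theorem~\ref{thm:exact} will show that this is optimal.

\section{General Achievable Scheme}
\label{sec:scheme}

We use the \emph{product assignment}. There are $X=\prod_j\binom{K_j}{t_j}$ node sets $\cT$ with $|\cT\cap\cK_j|=t_j$ for all $j$. With $N$ a multiple of $X$, the files are divided into equal batches $\cB_\cT$, and $\cB_\cT$ is stored at the nodes of $\cT$. This assignment is regular, and a node of $\cK_j$ stores a fraction $t_j/K_j$ of the files. When all $t_j=1$ it is the \emph{hypercuboid assignment} of \cite{wcj}, and when $G=1$ it is the assignment of \cite{li}. The function assignment is group-uniform.

The Shuffle phase is made of \emph{layers}. A layer $(i,I,y)$ has a sending group $i$, a nonempty set $I\subseteq[G]$ of receiving groups, and a rational weight $y\geq0$. Put $t'_i=t_i-1$, and $t'_j=t_j$ for $j\neq i$. A packet of the layer has $yQNT/C$ bits, where
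\begin{equation}\label{eq:C}
C=Xt_i\prod_{j\in I}(K_j-t_j).
\end{equation}
We choose $T$ so that all packet lengths are integers.

A \emph{cell} of the layer consists of a sender $k\in\cK_i$ and sets $\cS_j\subseteq\cK_j\setminus\{k\}$, $j\in[G]$, where $|\cS_j|=t'_j+1$ for $j\in I$ and $|\cS_j|=t'_j$ otherwise. Its \emph{points} are the tuples $x\in\prod_{j\in I}\cS_j$. The point $x$ represents the batch stored at
\[
\cT(x)=\Big(\{k\}\cup\bigcup_{j\in[G]}\cS_j\Big)\setminus\{x_j:j\in I\}.
\]
The sender stores the batches of all points. For $j\in I$, a node $a\in\cS_j$ stores the batch of $x$ if and only if $x_j\neq a$. A \emph{$j$-line} is a set of $t'_j+1$ points that agree outside coordinate $j$.

\begin{itemize}
\item {\bf Map Phase:} Node $k$ computes $\cR_k$.

\item {\bf Shuffle Phase:} In every cell of every layer, the sender performs three steps.
\begin{enumerate}
\item For each point $x$ and each $j\in I$, it takes a vector $u_j(x)$ of $t'_j$ packets. These consist of bits that node $x_j$ requests from the batch $\cB_{\cT(x)}$ and that are used nowhere else.
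\item For each $j\in I$ and each $j$-line $\Lambda$, it forms $z_\Lambda=\bigoplus_{x\in\Lambda}u_j(x)$ and appends the XOR of the $t'_j$ packets of $z_\Lambda$. It places the resulting $t'_j+1$ packets on the points of $\Lambda$ in a fixed order. Call the packet placed on $x$ $f_j(x)$. If $t'_j=0$, then $f_j(x)=0$.
\item For all points $x$ except one, it broadcasts
\begin{equation}\label{eq:Y}
Y(x)=\bigoplus_{j\in I}f_j(x).
\end{equation}
\end{enumerate}

\item {\bf Reduce Phase:} Node $k$ decodes $\cD_k$ and evaluates the functions in $\mathcal{W}_k$.
\end{itemize}

\section{Achievable Computation and Communication Load}

The computation load of the scheme is $r$. We first find what one layer delivers and what it costs, and then choose the layers. Amounts of data are normalized by $QNT$.

\begin{lemma}\label{lem:layer}
The layer $(i,I,y)$ delivers the amount $t'_jy$ to each group $j\in I$, spread evenly over the pairs formed by a node of $\cK_j$ and a batch that this node lacks. Its load is
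\begin{equation}\label{eq:cost}
y\Big(1-\prod_{j\in I}\frac{1}{t'_j+1}\Big).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Fix a cell. Each $f_j$ sums to zero on every $j$-line, and the $j$-lines partition the points. Hence $\bigoplus_xY(x)=0$, and all nodes can restore the omitted packet.

Let $j\in I$ and $a\in\cS_j$, and let $x$ be a point with $x_j\neq a$. For $l\in I\setminus\{j\}$, node $a$ stores every batch on the $l$-line through $x$, so it knows $f_l(x)$. It therefore obtains $f_j(x)$ from (\ref{eq:Y}). On each $j$-line $\Lambda$ it now has $t'_j$ of $t'_j+1$ packets that sum to zero, and so it has $z_\Lambda$. After cancelling the vectors $u_j(x)$ with $x_j\neq a$, it is left with the one intended for it.

Choosing a cell and one of its points is the same as choosing a batch $\cB_\cT$, a sender in $\cT\cap\cK_i$, and a node $x_j\in\cK_j\setminus\cT$ for each $j\in I$. There are $C$ such choices, and for fixed $j$ every pair $(x_j,\cT)$ occurs equally often. Thus group $j$ receives $Ct'_j$ packets, evenly spread. Each cell has $\prod_{j\in I}(t'_j+1)$ points and sends one packet fewer than this, which gives (\ref{eq:cost}).
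\end{IEEEproof}

Under a group-uniform assignment, each node of $\cK_j$ requests the same number of bits from each batch it lacks. A family of layers is therefore a complete Shuffle phase whenever the amounts delivered to group $j$ add up to $d_j$ for every $j$.

\begin{theorem}\label{thm:balanced}
For the product assignment and the balanced function assignment,
\begin{equation}\label{eq:ach}
L^*\leq\frac{\Lu}{r-1}\left(1-\frac{r+G}{r\prod_{j=1}^G(t_j+1)}\right).
\end{equation}
When all $t_j=1$, the right side is $(1-2^{1-r})\Lu/(r-1)$.
\end{theorem}

\begin{IEEEproof}
Let $\theta=\Lu/(r-1)$ and $\Pi=\prod_j(t_j+1)$. Use the layers $(i,[G],t_i\theta/r)$ for $i\in[G]$. Their weights sum to $\theta$, so group $j$ receives $t_j\theta-t_j\theta/r=t_j\Lu/r=d_j$. The load is
\[
\sum_{i=1}^G\frac{t_i\theta}{r}\Big(1-\frac{t_i+1}{t_i\Pi}\Big)=\theta\Big(1-\frac{r+G}{r\Pi}\Big).
\]
\end{IEEEproof}

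We next allow arbitrary demands when all $t_j=1$. Number the groups so that $d_1\geq\cdots\geq d_r$. For $0\leq s\leq r-2$, define
\begin{align}
\theta_s&=\frac{1}{r-s-1}\sum_{j>s}d_j,\nonumber\\
\Phi_s&=\sum_{j\leq s}2^{-j}d_j+(2^{-s}-2^{1-r})\theta_s.\label{eq:Phi}
\end{align}
Let $s^*$ be the least $s$ with $d_{s+1}\leq\theta_s$. It exists because $\theta_{r-2}=d_{r-1}+d_r$.

\begin{theorem}\label{thm:ach}
For the hypercuboid assignment and any group-uniform function assignment, $L^*\leq\Phi_{s^*}$.
\end{theorem}

\begin{IEEEproof}
A layer $(i,I,y)$ with $i\notin I$ delivers $y$ to each group of $I$ at load $(1-2^{-|I|})y$. Write $s=s^*$ and $\theta=\theta_s$.

First use the layers $(i,[r]\setminus\{i\},\theta-d_i)$ for $i>s$. Their weights are nonnegative and sum to $(r-s)\theta-(r-s-1)\theta=\theta$. They deliver $d_j$ to each group $j>s$ and $\theta$ to each group $j\leq s$, at load $(1-2^{1-r})\theta$.

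If $s\geq1$, minimality gives
\[
d_s>\theta_{s-1}=\frac{d_s+(r-s-1)\theta}{r-s},
\]
so $d_s>\theta$. Put $e_j=d_j-\theta$ for $j\leq s$, and $e_{s+1}=0$. The layers $(r,[l],e_l-e_{l+1})$, $l\in[s]$, have nonnegative weights and deliver the missing amount $e_j$ to each group $j\leq s$. Their load is
\[
\sum_{l\leq s}(1-2^{-l})(e_l-e_{l+1})=\sum_{j\leq s}2^{-j}(d_j-\theta).
\]
The two loads add up to $\Phi_s$.
\end{IEEEproof}

\section{Comparison to State-of-the-Art CDC Schemes}

With the files and functions assigned exactly as in \cite{wcj,wcj2}, Theorem~\ref{thm:balanced} multiplies their load by $1-2^{1-r}$. The saving is one half for $r=2$ and one quarter for $r=3$. It decays quickly with $r$, and the next section shows that no Shuffle phase saves more.

The ratio of the new load to the counting bound $\Lu/r$ is $\frac{r}{r-1}(1-2^{1-r})$. For $r=2,\ldots,6$ it equals $1,\frac98,\frac76,\frac{75}{64},\frac{93}{80}$, and for $r\geq7$ it lies strictly between $1$ and $\frac76$. It is shown in \cite{wcj} that $\Lu\leq1-r/K$ for this design. The new load is thus at most $\frac{75}{64}$ times the homogeneous load $\frac1r(1-\frac rK)$ of \cite{li}, whereas the corresponding factor for $L_{\rm c}$ can be $2$.

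Keeping each class as one group lowers the load further. Merging groups $i$ and $j$ multiplies the product in (\ref{eq:ach}) by $1-\frac{t_it_j}{(t_i+1)(t_j+1)}\leq\frac34$. It multiplies $r+G$ by $1-\frac1{r+G}$, which exceeds $\frac34$ when $r\geq3$. So for $r\geq3$ every merger within a class strictly decreases (\ref{eq:ach}), while storage sizes and function assignments stay the same.

Table~\ref{tab:cmp} evaluates the two networks used as examples in \cite{wcj}. Both have two classes, so Theorem~\ref{thm:two} applies. In both, its minimum is attained at $(a_1,a_2)=(\frac34,\frac13)\Lu/r$.

\begin{table}[t]
\centering
\caption{Loads under the function assignment of \cite{wcj}}
\label{tab:cmp}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|}
\hline
$(m_1,r_1),(m_2,r_2)$ & $(2,2),(3,1)$ & $(2,4),(8,2)$\\ \hline
Scheme of \cite{wcj,wcj2} & $\frac3{11}\approx0.273$ & $\frac7{60}\approx0.117$\\
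Hypercuboid, Theorem~\ref{thm:exact} & $\frac9{44}\approx0.205$ & $\frac{217}{1920}\approx0.113$\\
Whole classes, Theorem~\ref{thm:two} & $\frac{13}{66}\approx0.197$ & $\frac{91}{864}\approx0.105$\\
Counting bound $\Lu/r$ & $\frac2{11}\approx0.182$ & $\frac7{72}\approx0.097$\\ \hline
\end{tabular}
\end{table}

\begin{remark}
On the hypercuboid, our scheme needs no more files or functions than \cite{wcj}. It can cut the IVs much more finely, because of the product in (\ref{eq:C}). Merging groups also increases the number $X$ of batches.
\end{remark}

\section{Optimality}

The converse of \cite{wcj} reveals the data of one node at a time and makes no use of who sends each message. We reveal the requests of a whole group at a time and keep a separate account for each sending group. From here on, entropy is measured in units of $QNT$ bits. For $J\subseteq[G]$, let $\cA_J=\bigcup_{j\in J}\cA_j$ and
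\begin{align*}
\ell(J)&=H(Z\mid\cA_J),\\
b_j(J)&=\sum_{\nu:\,k_\nu\in\cK_j}H(Z_\nu\mid Z_{<\nu},\cA_J).
\end{align*}
Then $L\geq\ell(\emptyset)$. By the chain rule, and because conditioning reduces entropy,
\begin{equation}\label{eq:basic}
\ell(J)=\sum_{j=1}^Gb_j(J),\qquad b_j(J)\geq b_j(J')\geq0
\end{equation}
whenever $J\subseteq J'$. All our lower bounds follow from (\ref{eq:basic}) and one further inequality.

\begin{theorem}\label{thm:key}
For any regular file assignment, any function assignment and any Shuffle phase, and for all $J\subseteq[G]$ and $j\notin J$,
\begin{equation}\label{eq:key}
(t_j+1)\ell(J)-\ell(J\cup\{j\})\geq d_j+b_j(J).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:key}. It does not use the product structure of the file assignment, and so neither does the converse in our main theorem.

\begin{theorem}\label{thm:exact}
Let $t_j=1$ for all $j$, and let $d_1\geq\cdots\geq d_r$. For every regular file assignment and every function assignment,
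\begin{equation}\label{eq:exact}
L^*\geq\max_{0\leq s\leq r-2}\Phi_s.
\end{equation}
Equality holds for the hypercuboid assignment with any group-uniform function assignment. If moreover $d_1\leq\Lu/(r-1)$, as in the design of \cite{wcj}, then
\[
L^*=\frac{1-2^{1-r}}{r-1}\,\Lu .
\]
\end{theorem}

In the parameters of \cite{wcj}, the optimal load is therefore
\[
L^*=\frac{1-2^{1-r}}{r-1}\cdot\frac{r}{\sum_{p=1}^P\frac{r_pm_p}{m_p-1}}.
\]
Theorem~\ref{thm:exact} is proved in Appendix~\ref{app:exact}. Since (\ref{eq:exact}) holds for all function assignments, we can also optimize over them. It is best to give no functions to one group with the least storage. The shuffle-aware assignment of \cite{xu} similarly leaves weak nodes without functions.

\begin{corollary}
Let $t_j=1$ for all $j$, and now number the groups so that $K_1\leq\cdots\leq K_r$. Consider the regular file assignments in which each node of $\cK_j$ stores $N/K_j$ files. The minimum of $L^*$ over these, over all function assignments, and over $N$ and $Q$, is
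\[
\frac{1-2^{1-r}}{\sum_{j=1}^{r-1}K_j/(K_j-1)}.
\]
\end{corollary}

\begin{IEEEproof}
Put $\gamma_j=K_j/(K_j-1)\in(1,2]$ and $\gamma(I)=\sum_{j\in I}\gamma_j$. Group $j$ reduces a fraction $\gamma_jd_j$ of the functions, so $\sum_j\gamma_jd_j=1$. For any demand vector, the proof of Theorem~\ref{thm:ach} gives weights $y_I\geq0$ on the nonempty proper subsets of $[r]$ with $\sum_{I\ni j}y_I=d_j$ and $\sum_Iy_I(1-2^{-|I|})=\Phi_{s^*}$. Then $\sum_Iy_I\gamma(I)=1$, and (\ref{eq:exact}) yields
\[
L^*\geq\min_I\frac{1-2^{-|I|}}{\gamma(I)}.
\]
Adding an element to a set of size $l\geq1$ multiplies the numerator by $1+1/(2^{l+1}-2)\leq1+1/(2l)$, and the denominator by more than $1+1/(2l)$. The minimum is thus attained at $I=[r-1]$. To achieve it, use the hypercuboid with $Q_r=0$ and $Q_j$ proportional to $1/(K_j-1)$ for $j<r$, and the single layer $(r,[r-1],1/\gamma([r-1]))$.
\end{IEEEproof}

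For general replication numbers, the same argument gives a counterpart to Theorem~\ref{thm:balanced}. It is also proved in Appendix~\ref{app:exact}.

\begin{theorem}\label{thm:general}
Let $\bar t=\max_jt_j$. For every regular file assignment and every function assignment,
\[
L^*\geq\frac{\Lu}{r-1}\Big(1-(1+\bar t)^{-(r-1)/\bar t}\Big).
\]
\end{theorem}

Hence, when replication within groups is bounded, a regular assignment can improve on $\Lu/(r-1)$ only by a fraction that is exponentially small in $r$. For two groups we close the remaining gap with a different scheme.

\begin{theorem}\label{thm:two}
Let $G=2$. Let $\Psi$ be the minimum of $a_1+a_2$ over all $a_1,a_2\geq0$ such that
\begin{equation}\label{eq:two}
t_ia_i+(t_i+1)a_j\geq d_i+\max\Big\{\frac{d_j}{t_j+1},\frac{d_j-a_i}{t_j}\Big\}
\end{equation}
for $(i,j)=(1,2)$ and $(2,1)$. For every regular file assignment and every function assignment, $L^*\geq\Psi$. Equality holds for the product assignment with any group-uniform function assignment.
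\end{theorem}

The proof is in Appendix~\ref{app:two}. In the scheme given there, $a_i$ is the load sent by group $i$.

\section{Conclusion}

We have determined the optimal Shuffle load of the hypercuboid assignment for every group-uniform function assignment. For the design of Woolsey, Chen and Ji, this replaces the constant-factor guarantee by the identity $L^*=(1-2^{1-r})L_{\rm c}$. We have also found the optimal load of regular assignments on two groups with arbitrary replication numbers and group-uniform functions.

Three questions remain open. With three or more groups and some $t_j>1$, our bounds do not meet in general. For functions spread unevenly within a group, we have a converse but no matching scheme. Finally, our converse needs a regular file assignment, so it does not give the best load under storage constraints alone.

\appendices

\section{Proof of Theorem~\ref{thm:key}}
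\label{app:key}

Let $\cV$ be the set of all IVs. For $\mathcal{E}\subseteq\cV$, write $g(\mathcal{E})=H(\mathcal{E}\mid Z,\cA_J)$. We bound $\sum_{k\in\cK_j}g(\cR_k)$ from both sides.

For the upper bound, a message sent by node $k$ is a function of $\cR_k$ and the earlier messages. Therefore
\begin{align*}
I(\cR_k;Z\mid\cA_J)&=\sum_\nu I(\cR_k;Z_\nu\mid Z_{<\nu},\cA_J)\\
&\geq\sum_{\nu:\,k_\nu=k}H(Z_\nu\mid Z_{<\nu},\cA_J).
\end{align*}
The IVs are independent, and each lies in $\cR_k$ for exactly $t_j$ nodes $k\in\cK_j$. So $\sum_{k\in\cK_j}H(\cR_k\mid\cA_J)=t_jH(\cV\mid\cA_J)$, and
\begin{equation}\label{eq:up}
\sum_{k\in\cK_j}g(\cR_k)\leq t_jH(\cV\mid\cA_J)-b_j(J).
\end{equation}

For the lower bound, order $\cV$ so that the IVs of $\cA_j$ come first. Let $h_v$ be the entropy of the IV $v$ given $Z$, $\cA_J$ and all earlier IVs. Then
\[
\sum_{v\in\cV}h_v=g(\cV),\qquad\sum_{v\in\cA_j}h_v=g(\cA_j).
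\]
The chain rule also gives $g(\mathcal{E})\geq\sum_{v\in\mathcal{E}}h_v$ for every $\mathcal{E}$. Node $k$ decodes $\cD_k$, so $g(\cR_k)=g(\cR_k\cup\cD_k)$. Among the sets $\cR_k\cup\cD_k$ with $k\in\cK_j$, an IV of $\cA_j$ lies in exactly $t_j+1$, and any other IV lies in exactly $t_j$. Hence
\begin{equation}\label{eq:low}
\sum_{k\in\cK_j}g(\cR_k)\geq t_jg(\cV)+g(\cA_j).
\end{equation}

Finally, $Z$ is a function of $\cV$, and $\cA_j$ is independent of $\cA_J$. Thus
\begin{align*}
g(\cV)&=H(\cV\mid\cA_J)-\ell(J),\\
g(\cA_j)&=d_j-I(\cA_j;Z\mid\cA_J)\\
&=d_j-\ell(J)+\ell(J\cup\{j\}).
\end{align*}
Substituting these in (\ref{eq:low}) and comparing with (\ref{eq:up}) gives (\ref{eq:key}).

\section{Proofs of Theorems~\ref{thm:exact} and~\ref{thm:general}}
\label{app:exact}

We average (\ref{eq:key}) over a random set $J$ whose density grows with a parameter $\tau$. This turns the whole family of inequalities into one differential inequality.

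\begin{lemma}\label{lem:ode}
In the setting of Theorem~\ref{thm:key}, let $J_0\subseteq[G]$ and $U=[G]\setminus J_0$, and suppose that $r'=\sum_{j\in U}t_j\geq2$. Put $\bar t=\max_{j\in U}t_j$, $D=\sum_{j\in U}d_j$ and $h=\sum_{i\in J_0}b_i(J_0)$. Then
\[
\ell(J_0)\geq\frac{1-(1+\bar t)^{-(r'-1)/\bar t}}{r'-1}\,(D-h).
\]
\end{lemma}

\begin{IEEEproof}
Let $J\supseteq J_0$. For each $j\in U$, apply (\ref{eq:key}) to $J\setminus\{j\}$ and use $b_j(J\setminus\{j\})\geq b_j(J)$. By (\ref{eq:basic}), $\sum_{j\in U}b_j(J)\geq\ell(J)-h$. Summing over $j\in U$ therefore gives
\begin{multline}\label{eq:sum}
\sum_{j\in U}\big[(t_j+1)\ell(J\setminus\{j\})-\ell(J\cup\{j\})\big]\\
\geq D-h+\ell(J).
\end{multline}

Let $\tau^*=\ln(1+\bar t)/\bar t$. For $0\leq\tau\leq\tau^*$ and $j\in U$, put
\[
p_j=\frac{e^{t_j\tau}-1}{t_j},\qquad\text{so that}\quad\frac{dp_j}{d\tau}=1+t_jp_j.
\]
Since $\ln(1+t)/t$ decreases in $t$, we have $0\leq p_j\leq1$. Form $J$ by adding each $j\in U$ to $J_0$ independently with probability $p_j$. Define
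\begin{gather*}
F(\tau)=\mathbb{E}\,\ell(J),\\
F_j^0=\mathbb{E}\,\ell(J\setminus\{j\}),\qquad F_j^1=\mathbb{E}\,\ell(J\cup\{j\}).
\end{gather*}
For each $j$ we have $F=F_j^0+p_j(F_j^1-F_j^0)$, where $F_j^0$ and $F_j^1$ do not involve $p_j$. As in the Margulis--Russo formula, it follows that
\[
F'=\sum_{j\in U}(1+t_jp_j)(F_j^1-F_j^0).
\]
The same expression for $F$ gives
\[
(t_j+1)F_j^0-F_j^1=t_jF-(1+t_jp_j)(F_j^1-F_j^0).
\]
The expectation of (\ref{eq:sum}) is therefore $r'F-F'\geq D-h+F$, that is,
\[
-\frac{d}{d\tau}\Big(e^{-(r'-1)\tau}F(\tau)\Big)\geq e^{-(r'-1)\tau}(D-h).
\]
Integrate over $[0,\tau^*]$, and use $F(0)=\ell(J_0)$ and $F(\tau^*)\geq0$.
\end{IEEEproof}

Taking $J_0=\emptyset$ proves Theorem~\ref{thm:general}.

For Theorem~\ref{thm:exact}, let all $t_j=1$ and fix $0\leq s\leq r-2$. For $j\leq s$, (\ref{eq:key}) and (\ref{eq:basic}) give
\[
2\ell([j-1])\geq d_j+b_j([s])+\ell([j]).
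\]
Put $h=\sum_{j\leq s}b_j([s])$. Iterating, and using $2^{-j}\geq2^{-s}$ on the terms $b_j([s])$, we get
\[
L\geq\ell(\emptyset)\geq\sum_{j\leq s}2^{-j}d_j+2^{-s}\big(h+\ell([s])\big).
\]
Lemma~\ref{lem:ode} with $J_0=[s]$ gives $\ell([s])\geq c\,(\sum_{j>s}d_j-h)$, where
\[
c=\frac{1-2^{1-r+s}}{r-s-1}\leq1.
\]
As $h\geq0$, it follows that
\[
h+\ell([s])\geq c\sum_{j>s}d_j=(1-2^{1-r+s})\theta_s.
\]
Thus $L\geq\Phi_s$, which proves (\ref{eq:exact}).

For the hypercuboid with a group-uniform function assignment, Theorem~\ref{thm:ach} gives $L^*\leq\Phi_{s^*}$. So $L^*=\Phi_{s^*}=\max_s\Phi_s$. If $d_1\leq\Lu/(r-1)=\theta_0$, then $s^*=0$, and $\Phi_0=(1-2^{1-r})\Lu/(r-1)$. By (\ref{eq:balanced}), the design of \cite{wcj} has $d_1=\Lu/r$ and falls in this case.

\section{Proof of Theorem~\ref{thm:two}}
\label{app:two}

Throughout, $\{i,j\}=\{1,2\}$ and $n_i=t_i+1$.

\textit{Converse.} Put $a_i=b_i(\emptyset)$, so that $L\geq\ell(\emptyset)=a_1+a_2$. Inequality (\ref{eq:key}) for group $i$ with $J=\emptyset$ reads
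\[
t_ia_i+n_ia_j\geq d_i+\ell(\{i\}).
\]
For group $j$ with $J=\{i\}$, it gives $n_j\ell(\{i\})\geq d_j+b_j(\{i\})$. By (\ref{eq:basic}), $b_j(\{i\})\geq\max\{0,\ell(\{i\})-a_i\}$. Hence $\ell(\{i\})\geq d_j/n_j$ and $\ell(\{i\})\geq(d_j-a_i)/t_j$. So $(a_1,a_2)$ satisfies (\ref{eq:two}), and $L\geq\Psi$.

\textit{Cells and sums.} The program defining $\Psi$ is linear with rational data, so it has a rational minimizer $(a_1,a_2)$. In this appendix a cell is a pair of sets $\cS_i\subseteq\cK_i$ with $|\cS_i|=n_i$. Its point $x\in\cS_1\times\cS_2$ represents the batch stored at $(\cS_1\cup\cS_2)\setminus\{x_1,x_2\}$. There are $C'=X(K_1-t_1)(K_2-t_2)$ choices of a cell and a point, and we measure sizes in units of $QNT/C'$ bits. Divide the requested bits evenly among these choices. Each point $x$ then carries a message $u_i(x)$ of size $d_i$ for node $x_i$, for $i=1,2$. Define
\[
\rho_i=n_ja_i,\qquad\sigma_i=\min\{d_i,\rho_j\},\qquad\epsilon_i=\frac{d_i-\sigma_i}{t_i}.
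\]
In each cell, every node of $\cS_i$ will send $\rho_i$ units. A cell has $n_1n_2$ points and costs $n_1n_2(a_1+a_2)$ units, so the load will be $\Psi$.

Cut $u_i(x)$ into a head of size $\sigma_i$ and $t_i$ pieces of size $\epsilon_i$, labelled by the nodes of $\cS_i\setminus\{x_i\}$. For each $c\in\cS_j$, form the following \emph{sums of type $i$} on the line $x_j=c$:
\begin{itemize}
\item the XOR of the heads of the messages $u_i(x)$;
\item for each $k\in\cS_i$, the XOR of their pieces labelled $k$.
\end{itemize}
The nodes of $\cS_j\setminus\{c\}$ can compute all these sums, and $k\in\cS_i$ can compute the one with label $k$. We say that these nodes \emph{hold} the respective sums. A node of $\cS_i$ stores all but one of the batches on the line. If it learns all the sums, it can cancel the other terms and recover its head and its $t_i$ pieces. It therefore suffices that every node of the cell learn every sum.

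\textit{A cut condition.} This is an omniscience problem \cite{cn,cw}, and we recall why the following condition suffices: for each nonempty $B\subseteq\cS_1\cup\cS_2$, the nodes outside $B$ send at least the total size of the sums held by no node of $B$.

Choose $T$ so that all sizes are whole numbers of symbols of a field $\mathbb{F}_{2^w}$. Let each node send linear combinations of the symbols it holds, with indeterminate coefficients. Fix a receiver and a set $E$ of symbols that it does not hold. The set $B$ of nodes holding no symbol of $E$ contains the receiver, so by the condition at least $|E|$ combinations involve $E$. By Hall's theorem, the symbols the receiver lacks can be matched to distinct combinations that involve them. The corresponding minor is a nonzero polynomial. For large $w$, some choice of coefficients makes these minors nonzero for all receivers, and every node decodes.

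\textit{Checking the condition.} Let $\beta_i=|B\cap\cS_i|$. The nodes outside $B$ send $(n_1-\beta_1)\rho_1+(n_2-\beta_2)\rho_2$. Put
\[
\phi_i(\beta)=\sigma_i+(n_i-\beta)\epsilon_i.
\]
The sums of type $i$ held by no node of $B$ have total size $n_j\phi_i(\beta_i)$ if $\beta_j=0$, size $\phi_i(\beta_i)$ if $\beta_j=1$, and size $0$ if $\beta_j\geq2$. Note that $\phi_i(1)=d_i$ and
\[
\phi_j(0)=\frac{n_jd_j-\sigma_j}{t_j}=n_j\max\Big\{\frac{d_j}{n_j},\frac{d_j-a_i}{t_j}\Big\}.
\]
By symmetry we may assume $\beta_1\geq\beta_2$. There are three cases.

\textit{Case $(\beta_1,\beta_2)=(1,0)$.} We need
\[
n_2d_1+\phi_2(0)\leq t_1\rho_1+n_2\rho_2.
\]
This is (\ref{eq:two}) for $(i,j)=(1,2)$, multiplied by $n_2$.

\textit{Case $\beta_1\geq2$.} Only sums of type $1$ count. The inequality
\[
n_2\phi_1(\beta)\leq(n_1-\beta)\rho_1+n_2\rho_2
\]
is affine in $\beta$. It holds at $\beta=1$ by the first case, and at $\beta=n_1$ because $\sigma_1\leq\rho_2$. So it holds at $\beta=\beta_1$, which settles $\beta_2=0$. Dividing it by $n_2$ shows that $\phi_1(\beta_1)\leq(n_1-\beta_1)\rho_1+t_2\rho_2$, which settles $\beta_2=1$. For $\beta_2\geq2$ there is nothing to check.

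\textit{Case $(\beta_1,\beta_2)=(1,1)$.} We need $d_1+d_2\leq t_1\rho_1+t_2\rho_2$. By (\ref{eq:two}), $d_i+d_j/n_j\leq t_ia_i+n_ia_j$. Multiply by $t_in_j$ and add the two versions. Since $t_i+t_jn_i=n_1n_2-1$, this gives
\begin{multline*}
(n_1n_2-1)(d_1+d_2)\\
\leq(t_1^2+t_2n_1)\rho_1+(t_2^2+t_1n_2)\rho_2.
\end{multline*}
Finally, $t_i^2+t_jn_i\leq t_i(t_i+t_jn_i)=t_i(n_1n_2-1)$, which gives the required inequality.

The cut condition holds in all cases, so $L^*\leq\Psi$.

\end{document}
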